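\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\naf}{\mathit{not}\,}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\nega}{\mathit{neg}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\First}{\mathit{First}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}

\title{Uniqueness and Splitting for Prioritized Logic Programs:\\
Counterexamples and Short Proofs of Corrected Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang's paper \emph{Two Results for Prioritized Logic Programming} states a
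unique answer set theorem and a splitting theorem. We show that both are false
as stated, with counterexamples of at most five rules, so neither can be proved
at full strength. Without priorities the splitting theorem is true, and we give
a short proof that covers finite and infinite programs. With priorities we
prove corrected statements for finite ground programs. The reduct is unique if
no two distinct non-minimal rules affect each other, where ``affects'' is a
syntactic relation that enlarges Zhang's defeasibility. Splitting holds, with
modified components, under three additional conditions, none of which can be
omitted.
\end{abstract}

\section{Introduction}

Priorities on rules are a common way to resolve conflicts between defaults in
a logic program \cite{be99,sw03,zf97}. In the semantics of Zhang and Foo
\cite{zf97}, which has been applied to reasoning about action \cite{z03b}, less
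preferred rules are discarded as long as the remaining program defeats them.
Zhang \cite{z03} states two main results about this semantics. We write Z4, Z5
and Z6 for Theorems 4, 5 and 6 of the arXiv version of his paper. Our aim was
to prove them more simply at full strength. This cannot be done, because they
are false. We therefore give counterexamples, of which we know no earlier
report, and short proofs of statements that do hold.

First, Z5 and its $k$-part form Z6 assert that answer sets can be computed part
by part if no head of a later part occurs in a body of an earlier one. For
programs without priorities this is a correct extension, due to Zhang
\cite{z99,z03}, of the splitting technique of Lifschitz and Turner
\cite{lt94}. This case takes up most of the proof of Z5, which treats the two
directions separately and prunes two overlapping subsets of an answer set to
find its components. In Theorem~\ref{elp} we define the components as least
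closed sets, and both directions follow from one identity.

Second, Z4 asserts that the reduct is unique if no two non-minimal rules are
mutually defeasible. A negative cycle of length four refutes this. For finite
programs, Theorem~\ref{unique} restores the conclusion by enlarging the
defeasibility relation. Its proof looks at a single rule on which two reducts
disagree. It needs neither Zhang's $<$-partitions nor a comparison of the
sequences that produce the reducts.

Third, with priorities both directions of Z5 fail. Theorem~\ref{split} gives a
splitting theorem for finite prioritized programs under three additional
conditions. Theorems~\ref{unique} and~\ref{split} thus assume more than Z4 and
Z5 do. We use no result of \cite{z03} without proof, and we quote only two
classical facts about programs without priorities.

Section 2 fixes the semantics and section 3 treats splitting without
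priorities. Sections 4 and 5 refute and correct the two main results. Section 6
discusses scope and related work.

\section{Prioritized Logic Programs}

All programs are ground. A \emph{literal} is an atom $A$ or its classical
negation $\neg A$, and $\Lit$ is the set of all literals. A set of literals is
\emph{consistent} if it contains no complementary pair. An \emph{extended logic
program} is a set of rules $r$ of the form
\[
L_0\leftarrow L_1,\dots,L_m,\naf L_{m+1},\dots,\naf L_n .
\]
We put $\head(r)=L_0$, $\pos(r)=\{L_1,\dots,L_m\}$,
$\nega(r)=\{L_{m+1},\dots,L_n\}$ and $\body(r)=\pos(r)\cup\nega(r)$. The sets
$\head(\Pi)$ and $\body(\Pi)$ collect these literals over a program $\Pi$. A
constraint $\leftarrow\mathit{Body}$ abbreviates
$F\leftarrow\mathit{Body},\naf F$, with a new atom $F$ for each constraint.
Rules carry distinct names, which they keep when their bodies are simplified.

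For $S\subseteq\Lit$, the program $\Pi^S$ consists of the rules
$\head(r)\leftarrow\pos(r)$ with $r\in\Pi$ and $\nega(r)\cap S=\emptyset$. For
a program $D$ without \emph{not}, let $\Cn(D)$ be the least set of literals
closed under $D$, each literal being treated as an independent atom. We call
$S$ \emph{stable} for $\Pi$ if $S=\Cn(\Pi^S)$. The \emph{answer sets} of $\Pi$
\cite{gl91} are then as follows. If $\Cn(\Pi^{\Lit})$ is inconsistent, $\Lit$
is the only answer set. Otherwise the answer sets are the consistent stable
sets. In either case a consistent set is an answer set iff it is stable, since
$\Pi^{\Lit}\subseteq\Pi^S$. We write $\cA(\Pi)$ for the set of answer sets.

A \emph{prioritized logic program} (PLP) $\cP=(\Pi,<)$ adds a strict partial
order on the names of the rules, and $r<r'$ means that $r$ is preferred to
$r'$. The word \emph{minimal} always refers to this order. A set of rules is
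\emph{bounded by} $r$ if $r<r'$ for each of its members $r'$.

\begin{definition}[\cite{zf97,z03}]\label{reduct}
A program $Q$ \emph{defeats} a rule $r$ if $\cA(Q)\neq\emptyset$ and every
answer set of $Q$ meets $\nega(r)$. Let $\cP=(\Pi,<)$ and
$\emptyset\neq R\subseteq Q\subseteq\Pi$. The set $R$ is \emph{removable} from
$Q$ if it is bounded by a rule of $\Pi$ and $Q-R$ defeats each of its members.
The passage from $Q$ to $Q-R$ is a \emph{step} if
\begin{enumerate}
\item[(a)] $R$ is removable from $Q$, and
\item[(b)] no set removable from $Q$ is bounded by a member of $R$.
\end{enumerate}
A \emph{reduct} of $\cP$ is a program that is reached from $\Pi$ by steps and
admits no further step. The set $\cA(\cP)$ of \emph{answer sets} of $\cP$
consists of the answer sets of its reducts.
\end{definition}

Zhang asks for the bound in (a) to lie in $Q$. This is equivalent, because the
bound can be taken minimal and minimal rules are never removed. He also admits
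limits of infinite sequences of steps, which we shall not need.

It is convenient to ignore (b) at times. We speak of \emph{weak steps} and
\emph{weak reducts} when only (a) is required. The first part of the next
proposition is essentially Proposition 1 of \cite{z03}.

\begin{proposition}\label{basic}
Let $\cP$ be a finite PLP.
\begin{enumerate}
\item A weak step from $Q$ to $Q'$ gives
$\emptyset\neq\cA(Q')\subseteq\cA(Q)$. Hence a weak reduct defeats every rule
of $\Pi$ that it omits.
\item $\cP$ has a reduct, and every reduct is a weak reduct.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Each $S\in\cA(Q')$ meets $\nega(r)$ for every removed rule $r$, so
$Q^S=(Q')^S$ and $S\in\cA(Q)$. Non-emptiness is part of the definition of
defeat.

(2) Steps shrink the program, so a reduct exists. Suppose some set is removable
from $Q$. Choose $r$ to be $<$-maximal among the rules that bound a removable
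set. A removable set bounded by $r$ satisfies (b), so $Q$ is not a reduct.
\end{proof}

\section{Splitting Extended Logic Programs}

Following \cite{z03}, let $e(\Pi,X)$ result from $\Pi$ by deleting each rule
$r$ with $\nega(r)\cap X\neq\emptyset$, and replacing $\pos(r)$ by $\pos(r)-X$
in the other rules. The programs in this section may be infinite.

\begin{theorem}\label{elp}
Let $\Pi=\Pi_1\cup\dots\cup\Pi_k$, where
$\head(\Pi_j)\cap\body(\Pi_i)=\emptyset$ for $i<j$. A set $S$ is stable for
$\Pi$ iff $S=S_1\cup\dots\cup S_k$ for some sets such that each $S_i$ is stable
for $e(\Pi_i,S_1\cup\dots\cup S_{i-1})$. For consistent $S$, the same holds with
answer sets in place of stable sets.
\end{theorem}

\begin{proof}
Splitting off $\Pi_k$ and using induction, we may assume $k=2$. For an
arbitrary set $S$ define
\begin{equation}\label{parts}
S_1=\Cn(\Pi_1^S),\qquad S_2=\Cn\bigl(e(\Pi_2^S,S_1)\bigr).
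\end{equation}
Then
\[
\Cn(\Pi^S)=S_1\cup S_2 .
\]
Indeed, the left side contains $S_1$, so it is closed under $e(\Pi_2^S,S_1)$
and contains $S_2$. The right side is closed under $\Pi_2^S$ by the definition
of $S_2$, and under $\Pi_1^S$ because $S_2\subseteq\head(\Pi_2)$ misses
$\body(\Pi_1)$.

So $S$ is stable iff it is the union of a pair satisfying \eqref{parts}. But
whenever $S=S_1\cup S_2$ and $S_2\subseteq\head(\Pi_2)$, the definitions give
\[
\Pi_1^S=\Pi_1^{S_1},\qquad e(\Pi_2^S,S_1)=e(\Pi_2,S_1)^{S_2}.
\]
For such a pair, \eqref{parts} therefore says exactly that $S_1$ is stable for
$\Pi_1$ and $S_2$ is stable for $e(\Pi_2,S_1)$. Both formulations force
$S_2\subseteq\head(\Pi_2)$, so the first claim follows. The second follows
because subsets of a consistent set are consistent.
\end{proof}

This is the whole content of Z5 and Z6 when the order is empty.

\section{Mutual Defeasibility and Unique Reduct}

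The \emph{dependency graph} of $\Pi$ has the rules as vertices. It has a
positive edge from $r$ to $r'$ if $\head(r)\in\pos(r')$, and a negative edge if
$\head(r)\in\nega(r')$. In these terms, Zhang calls $r'$ \emph{defeasible
through} $r$ if some path from $r$ to $r'$ consists of zero or more positive
edges followed by one negative edge. Two rules are \emph{mutually defeasible}
if each is defeasible through the other. A program is \emph{locally stratified}
if literals can be ranked by ordinals so that each $\head(r)$ ranks at least as
high as the members of $\pos(r)$ and higher than those of $\nega(r)$.

Z4 makes two claims. The first is that $\cP$ has a unique reduct if no two
non-minimal rules are mutually defeasible. (The non-minimal rules are exactly
those outside the first block of a $<$-partition.) The second is that $\cP$ has
a unique answer set if its unique reduct is locally stratified.

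\begin{example}[Both claims of Z4 fail]\label{four}
Consider
\[
\begin{array}{lll}
N_0: T\leftarrow, & N_1: A\leftarrow\naf B, & N_2: B\leftarrow\naf C,\\
 & N_3: C\leftarrow\naf D, & N_4: D\leftarrow\naf A,
\end{array}
\]
with $N_0<N_i$ for $i=1,\dots,4$. Defeasibility is a directed cycle of length
four, so there is no mutually defeasible pair. Condition (b) is vacuous. The
program $\{N_0,N_2,N_4\}$ has the single answer set $\{T,B,D\}$, so it defeats
$N_1$ and $N_3$. No rule in it has head $A$ or $C$, so nothing more can be
removed and it is a reduct. By symmetry $\{N_0,N_1,N_3\}$ is a second reduct,
with answer set $\{T,A,C\}$.

For the second claim, take $A\leftarrow\naf B$ and $\neg A\leftarrow\naf B$
with the empty order. This program is locally stratified and is its own unique
reduct, but it has no answer set.
\end{example}

To correct the first claim we must allow paths with several negative edges. We
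must also account for rules that can destroy an answer set.

\begin{definition}\label{affect}
An \emph{odd cycle} is a closed directed walk with an odd number of negative
edges. Rules $r$ and $r'$ \emph{clash} if their heads are complementary,
$\head(r)\notin\nega(r')$ and $\head(r')\notin\nega(r)$. A rule of $\Pi$ is
\emph{critical} if it lies on an odd cycle or clashes with a rule of $\Pi$.

A \emph{base} of $\Pi$ is a set $\cB\subseteq\Pi$ that contains the critical
rules and is closed under predecessors, that is,
$\head(\Pi-\cB)\cap\body(\cB)=\emptyset$. Let $\cB(r)$ be the least base that
contains every rule with head in $\nega(r)$. A rule $q$ \emph{affects} $r$ if
$q\in\cB(r)$.
\end{definition}

The relation is transitive, since $q\in\cB(r)$ implies
$\cB(q)\subseteq\cB(r)$. If there are no critical rules, $q$ affects $r$ iff
some path from $q$ to $r$ ends with a negative edge.

We quote two results on normal programs, reading literals as atoms.
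\begin{itemize}
\item A locally stratified program has exactly one stable set \cite{gl88}.
\item A finite program without odd cycles has a stable set (Fages \cite{f94};
see also \cite[sections 4 and 5]{t01}). This is usually stated for the
dependency graph on atoms, but an odd cycle there yields one in our graph.
\end{itemize}

\begin{proposition}\label{local}
Let $\cB$ be a base of a finite program $\Pi$, and let $Q\subseteq\Pi$.
\begin{enumerate}
\item $e(Q-\cB,X)$ has an answer set for every $X$, and
\[
\cA(Q)=\{X\cup Y\mid X\in\cA(Q\cap\cB),\ Y\in\cA(e(Q-\cB,X))\}.
\]
\item If $\cB(r)\subseteq\cB$, then $Q$ defeats $r$ iff $Q\cap\cB$ defeats $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Say that $r$ \emph{applies} in $S$ if $\pos(r)\subseteq S$ and
$\nega(r)\cap S=\emptyset$. A stable set consists of the heads of the rules
that apply in it. If it is inconsistent, two of these rules clash. The program
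$e(Q-\cB,X)$ has no clash, so its stable sets are consistent, and so is the
closure of its rules without \emph{not}. Its answer sets are therefore its
stable sets, and one exists because it has no odd cycle.

Let $X$ be stable for $Q\cap\cB$ and $Y$ for $e(Q-\cB,X)$. By
Theorem~\ref{elp}, the unions $X\cup Y$ are exactly the stable sets of $Q$. If
$X\cup Y$ is inconsistent, two clashing rules of $Q$ apply in it. They lie in
$\cB$, so their bodies miss $Y$ and they apply in $X$. Thus $X\cup Y$ is
consistent iff $X$ is. The same argument for the subprogram $Q^{\Lit}$ shows
that $\Lit\in\cA(Q)$ iff $\Lit\in\cA(Q\cap\cB)$. In that case both sides of the
formula are $\{\Lit\}$. Otherwise both consist of the consistent unions
$X\cup Y$.

(2) In the formula every $X$ has some $Y$, and every $Y$ is contained in
$\head(\Pi-\cB)$, which misses $\nega(r)$.
\end{proof}

\begin{theorem}\label{unique}
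Let $\cP=(\Pi,<)$ be a finite PLP in which no two distinct non-minimal rules
affect each other. Then $\cP$ has exactly one weak reduct, which is also its
only reduct. If this reduct is locally stratified and $\Pi$ has an answer set,
then $\cP$ has exactly one answer set.
\end{theorem}

\begin{proof}
Suppose $Q\neq Q'$ are weak reducts. Their symmetric difference is a finite set
of non-minimal rules, on which ``affects'' is transitive and antisymmetric. So
it has a member $r$ that no other member affects, say $r\in Q-Q'$. Then
\[
(Q-\{r\})\cap\cB(r)=Q'\cap\cB(r).
\]
Now $Q'$ defeats $r$ by Proposition~\ref{basic}(1), so $Q-\{r\}$ defeats $r$ by
Proposition~\ref{local}(2). Hence $\{r\}$ is removable from $Q$, a
contradiction. Proposition~\ref{basic}(2) completes the first claim.

If $\Pi$ has an answer set, so does the reduct, by Proposition~\ref{basic}(1).
A locally stratified program has one stable set and hence at most one answer
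set.
\end{proof}

\begin{example}
Critical rules cannot be left out of Definition~\ref{affect}. Consider
\[
\begin{array}{lll}
N_0: T\leftarrow, & N_1: A\leftarrow\naf B, & N_2: B\leftarrow\naf A,\\
N_3: C\leftarrow\naf D, & N_4: D\leftarrow\naf C, &
N_5: E\leftarrow B,D,\naf E,
\end{array}
\]
with $N_0<N_1$ and $N_0<N_3$. No directed path joins $N_1$ and $N_3$. Removing
$N_1$ leaves the single answer set $\{T,B,C\}$, removing $N_3$ leaves
$\{T,A,D\}$, and removing both leaves none. So there are two reducts.

Finiteness cannot be left out either. Take a fact preferred to all ground
instances of $P(x)\leftarrow\naf P(f(x))$, over one constant $0$. The graph is
acyclic and no rule is critical. Yet removing the instances with $x=f^n(0)$ for
all even $n$ gives one reduct, and doing so for all odd $n$ gives another.
\end{example}

\section{Splitting Prioritized Logic Programs}

Let $\Pi$ be the disjoint union of $\Pi_1$ and $\Pi_2$, with
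$\head(\Pi_2)\cap\body(\Pi_1)=\emptyset$. Zhang forms a PLP $\cP^1$ from
$\Pi_1$ and, for $S_1\in\cA(\cP^1)$, a PLP $\cP^2$ from $e(\Pi_2,S_1)$. Each
keeps the preferences among its own rules. Each also receives one new fact
$\First\leftarrow$, which is preferred to $r$ when a minimal rule of the other
part was preferred to $r$.

Z5 claims that the consistent answer sets of $\cP$ are exactly the consistent
sets $(S_1\cup S_2)-\{\First\}$ with $S_2\in\cA(\cP^2)$. We let $S_1$ range
over $\cA(\cP^1)$. The next two examples also refute the reading in which $S_1$
is fixed in advance, and they refute Z6, whose case $k=2$ is Z5.

\begin{example}[Z5 fails]\label{three}
Consider
\[
N_1: A\leftarrow\naf B,\qquad N_2: B\leftarrow\naf A,\qquad
N_3: E\leftarrow A,\naf E,
\]
with $N_1<N_2$ and $\Pi_1=\{N_1,N_2\}$. The program $\Pi-\{N_2\}$ has no answer
set, so nothing is removable and $\cA(\cP)=\cA(\Pi)=\{\{B\}\}$. In $\cP^1$ the
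rule $N_2$ is removed, and the only answer set is $S_1=\{A,\First\}$. No choice
of $S_2$ yields $\{B\}$, so no change to the definition of $\cP^2$ can rescue
Z5.
\end{example}

\begin{example}[Both directions fail]\label{both}
Consider
\[
N_1: A\leftarrow\naf B,\quad N_2: B\leftarrow\naf A,\quad
N_3: D\leftarrow A,\naf C,\quad N_4: C\leftarrow\naf D,
\]
with $N_3<N_4$ and $\Pi_1=\{N_1,N_2\}$. The answer sets of $\Pi-\{N_4\}$ are
$\{A,D\}$ and $\{B\}$. So $N_4$ is not removable, and $\{A,C\}\in\cA(\cP)$. To
obtain this set from the split we need $S_1=\{A,\First\}$. But then $N_3$
becomes $D\leftarrow\naf C$, the rule $N_4$ is removed from $\cP^2$, and
$S_2=\{D,\First\}$. The split loses an answer set.

Now add $N_5: E\leftarrow B,\naf E$ and take $\Pi_1=\{N_1,\dots,N_4\}$. The
split yields $\{A,C\}$, from $S_1=\{A,C,\First\}$ and $S_2=\{\First\}$. But
$\Pi-\{N_4\}$ now has only the answer set $\{A,D\}$. So $N_4$ is removed and
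$\cA(\cP)=\{\{A,D\}\}$. The split produces a set that is not an answer set.
\end{example}

The cause is that defeat refers to all answer sets of the whole program, whereas
a component sees a different family of sets. So ``Result 2'' in the proof of
Z5, which says that reducts of $\cP$ induce reducts of the components, does not
hold. To recover it we add hypotheses. We also refine Zhang's device by using
one new fact for each missing rule.

\begin{definition}\label{comp}
Let $\Sigma$ be $\Pi_1$ or $e(\Pi_2,X)$. The PLP $\cP[\Sigma]$ consists of
$\Sigma$ and a fact $N:\First_N\leftarrow$, with a new atom $\First_N$, for each
name $N$ of $\cP$ that is absent from $\Sigma$. Its order on names is that of
$\cP$.
\end{definition}

The new facts are never defeated and affect no rule. They only ensure that a
set of rules is bounded in $\cP[\Sigma]$ iff it is bounded in $\cP$. We omit
them from programs and answer sets.

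\begin{theorem}\label{split}
Let $\cP=(\Pi,<)$ be a finite PLP, $\Pi_1\subseteq\Pi$ and $\Pi_2=\Pi-\Pi_1$.
Suppose that
\begin{enumerate}
\item[(i)] $\Pi_1$ is a base of $\Pi$;
\item[(ii)] each reduct of $\cP[\Pi_1]$ has at most one answer set;
\item[(iii)] there is no chain $r<r'<r''$, or no two distinct non-minimal rules
affect each other.
\end{enumerate}
Then
\[
\cA(\cP)=\{X\cup Y\mid X\in\cA(\cP[\Pi_1]),\ Y\in\cA(\cP[e(\Pi_2,X)])\}.
\]
\end{theorem}

\begin{proof}
The components inherit (iii), since they have the same order and no new edges
or clashes. Under (iii), reducts and weak reducts coincide: in the first case
(b) is vacuous, and in the second Theorem~\ref{unique} applies. So we work with
weak steps throughout.

Write $Q_i=Q\cap\Pi_i$. By Proposition~\ref{local}, $Q$ and $Q_1$ defeat the
same rules of $\Pi_1$. Moreover, let $X\in\cA(Q_1)$ and let $r\in\Pi_2$ satisfy
$\nega(r)\cap X=\emptyset$. By the same proposition, if $Q$ defeats $r$ then so
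does $e(Q_2,X)$, and the converse holds when $\cA(Q_1)=\{X\}$. As subsets of
bounded sets are bounded, we obtain two facts.
\begin{description}
\item[Projection.] A weak step from $Q$ to $Q'$ changes $Q_1$ by a weak step or
not at all. For $X\in\cA(Q'_1)$, the same is true of $e(Q_2,X)$.
\item[Lifting.] A set removable from $Q_1$ is removable from $Q$. If
$\cA(Q_1)=\{X\}$, the same is true of a set removable from $e(Q_2,X)$, with its
rules taken in their original form.
\end{description}

($\subseteq$) Let $Q$ be a reduct of $\cP$ and $S\in\cA(Q)$. Write $S=X\cup Y$
with $X\in\cA(Q_1)$ and $Y\in\cA(e(Q_2,X))$. The program $Q_1$ is reached from
$\Pi_1$ by projection, and it admits no weak step by lifting. So it is a reduct
of $\cP[\Pi_1]$, and $\cA(Q_1)=\{X\}$ by (ii). By Proposition~\ref{basic}(1),
$X$ is an answer set of every program on the way from $\Pi_1$ to $Q_1$. Hence
projection and lifting show in the same way that $e(Q_2,X)$ is a reduct of
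$\cP[e(\Pi_2,X)]$.

($\supseteq$) Let $X\in\cA(U)$ and $Y\in\cA(V)$, where $U$ is a reduct of
$\cP[\Pi_1]$ and $V$ is a reduct of $\cP[e(\Pi_2,X)]$. By (ii),
$\cA(U)=\{X\}$. Lift the steps leading to $U$, and then those leading to $V$.
This reaches a program $Q$ with $Q_1=U$ and $e(Q_2,X)=V$. By projection,
further weak steps preserve both equations, so we may take $Q$ to be a reduct
of $\cP$. Then $X\cup Y\in\cA(Q)$ by Proposition~\ref{local}(1).
\end{proof}

The upper component has no critical rules and satisfies (iii). So a split into
$k$ parts as in Theorem~\ref{elp} can be treated by repeating the theorem,
provided that (ii) holds at each stage.

Examples~\ref{three} and~\ref{both} work equally with the components of
Definition~\ref{comp}. Example~\ref{three} violates only (i), and the first
program of Example~\ref{both} violates only (ii). The other two changes are
also needed.

\begin{example}
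Conditions (i) and (ii), but not (iii), hold for
\[
\begin{array}{lll}
N_1: A\leftarrow\naf B, & N_2: B\leftarrow\naf A, & \\
N_3: T\leftarrow, & N_4: C\leftarrow A,\naf D, & N_5: D\leftarrow\naf C,
\end{array}
\]
with $N_1<N_2$, $N_3<N_4<N_5$ and $\Pi_1=\{N_1,N_2\}$. The set $\{N_5\}$ is not
removable from $\Pi$, since $\{B,T\}\in\cA(\Pi-\{N_5\})$. So we may remove
$N_4$ and then $N_2$, which gives a reduct with answer set $\{A,T,D\}$. In the
split $X=\{A\}$, and $\{N_5\}$ is removable from the upper component. Condition
(b) then protects $N_4$, and the split yields only $\{A,T,C\}$.

All three conditions hold for
\[
N_1: A\leftarrow,\quad N_2: T\leftarrow\naf A,\quad
N_3: C\leftarrow\naf D,\quad N_4: D\leftarrow\naf C,
\]
with $N_2<N_3$ and $\Pi_1=\{N_1\}$. The only answer set is $\{A,D\}$. Zhang's
$\cP^2$ loses $N_2$, and with it the only preference, so his split also yields
$\{A,C\}$. Thus Theorem~\ref{split} would be false with his components in place
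of those of Definition~\ref{comp}.
\end{example}

\section{Conclusion}

The two main results of \cite{z03} do not hold as stated. We have given a short
proof of the splitting theorem without priorities, and proved corrected
versions of both results for finite prioritized programs. Our conditions are
sufficient but not necessary. Theorem~\ref{split} covers both splitting examples
of \cite{z03}. Theorem~\ref{unique} does not cover Example 3 there, whose two
non-minimal rules affect each other. We make no positive claim about infinite
programs with priorities.

Several ingredients come from earlier work. The statement of Theorem~\ref{elp},
the operator $e$, the use of new facts to carry preferences, and the idea of
excluding mutual dependence among non-minimal rules are Zhang's. Computing a
least closed set in two layers is the standard idea behind stratification and
the splitting set theorem \cite{lt94}. Our contribution in section 3 is only
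the shorter argument. Proposition~\ref{local}(2) is a form of the relevance
property of Dix \cite{d95}, and Turner \cite{t01} likewise combines splitting
with Fages' theorem to extend an answer set of a lower part.

Finally, Example~\ref{three} is close in spirit to an observation of Brewka and
Eiter \cite{be99}. They showed that their two principles for preferences are
incompatible with selecting an answer set whenever one exists. The semantics of
Zhang and Foo does always select one, by Proposition~\ref{basic} in the finite
case. A choice made in a lower part must therefore be withdrawn if the upper
part rules it out, and condition (i) excludes this situation.

\end{document}
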